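# Polynomial signal recovery from $b$-bit-quantized linear measurements: the trade-off between bit depth, number of measurements and degree of the decoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unit vector in $\mathbb R^n$ is observed through $m$ Gaussian measurements, each quantized to $b$ bits. Without noise, the $\ell_2$-error of the usual linear estimators decays like $m^{-1/2}$, whereas unrestricted decoders approach $m^{-1}$. We determine what lies in between. We consider all decoders that are polynomials of a fixed degree $D$ in the observations and depend arbitrarily on the measurement matrix. For fixed $b$ and $D$, let $n\to\infty$ with $m/n$ fixed, and tune the thresholds of a symmetric quantizer to $m/n$. The optimal noiseless error is then of order $(n/m)^{1-1/(2\Gamma)}$ for an explicit integer $\Gamma=\Gamma(b,D)$. The exponent is $1/2$ for $b=1$ at every degree and $1-1/(2D)$ for $b=2$. It reaches its maximum $1-2^{-D}$ exactly when $2^{b-1}\ge D$. For a fixed quantizer with any memoryless noise and $n^k\ll m\ll n^{k+1}$, we also prove a Cramér–Rao-type bound for decoders of degree $D$. Its constant is attained for linear decoders and, under a non-degeneracy condition, at every degree. In the range $n\ll m\ll n^2$, Lloyd-Max quantization is optimal for linear decoders but can lose an unbounded factor for quadratic ones.

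## 1 Introduction

A budget of $B=m\cdot b$ bits can be spent on many coarse measurements or on a few fine ones. Slawski and Li [17] resolve this choice for the linear estimator of Plan and Vershynin [14]. For the direction of the signal, they find that $b=1$ is best at every noise level and that Lloyd-Max quantization is optimal. They ask when other recovery algorithms lead to a different answer. They also point out that linear recovery is far from optimal without noise, with an error of order $m^{-1/2}$ in place of $m^{-1}$.

These two issues are closely related. We grade recovery algorithms by their degree as polynomials in the observations, so that degree one is linear recovery with an arbitrary linear map. A higher degree improves the exponent $1/2$ only if the quantizer has narrow bins, and the best exponent requires bins of several different widths. The bit depth thus governs the rate of recovery.

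**Outline and summary of contributions.** The model is fixed in §2, and the results are stated in §3.

- Theorem 1 bounds the error of all decoders of degree $D$ for a fixed quantizer and polynomially many measurements. It gives conditions under which the constant is exact.
- Theorem 2 treats $m$ proportional to $n$ and noise levels $\sigma\le1$. It determines the optimal error up to factors that do not depend on the thresholds, on $\sigma$ or on $m/n$.
- Theorem 3 optimizes the thresholds in the noiseless case and yields the exponents in the abstract.

Throughout, $b$ and $D$ are fixed, $n\to\infty$, and no sparsity is assumed. Concluding remarks are in §4, and all proofs are in the appendix.

**Related work.** Specific linear estimators for non-linear observations are analyzed in [4, 14, 17, 19], and reconstruction by the canonical dual frame in [12]. These results do not bound the error of other linear maps. The rate $m^{-1}$ cannot be improved at a fixed bit depth [3, 8], and iterative methods of unbounded degree attain it up to logarithms [5]. For unrestricted decoders, the error in the proportional regime is described in [1, 10]. The influence of the noise level on the best bit depth goes back to [11].

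For $D=1$, our problem is one of approximation by random features. A dependence of the error on $\lfloor\log m/\log n\rfloor$ was found in that setting in [7], and our constant for $D=1$ is the one suggested by the deterministic equivalents of [6]. We are not aware of earlier results for $D\ge2$. In the low-degree method [13, 16], the degree counts all the data, which here would include the entries of the matrix. Our decoders have no such restriction.

Several tools are borrowed. The information quantity below is a projected score in the sense of [18]. The lower bounds start from the integration by parts behind the van Trees inequality and use dimension counting in the spirit of [7]. One of the upper bounds uses U-statistics with projection kernels, as in [15].

**Notation.** $I(\cdot)$ is the indicator function and $\phi$ the standard Gaussian density. The Hermite polynomials $h_0,h_1,\dots$ are orthonormal with respect to $\phi$. We write $u\ll v$ if $u/v\to0$, and $u\asymp v$ if $u/v$ is bounded above and below by positive constants.

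## 2 Polynomial signal recovery based on quantized linear measurements

*Measurement model.* The signal $x$ lies on the unit sphere $\mathbb S^{n-1}$. The matrix $A$ has i.i.d. rows $a_1,\dots,a_m\sim N(0,I_n)$, and
$$y_i=Q(z_i+\sigma\varepsilon_i),\qquad z_i=\langle a_i,x\rangle,\tag{1}$$
with i.i.d. standard Gaussian $\varepsilon_i$. As in [17], the quantizer $Q$ divides the positive half-line into $2^{b-1}$ intervals and the negative half-line into their mirror images. We identify its output with the label of the bin.

Theorem 1 holds for every *memoryless channel*. By this we mean that the $y_i$ take values in a finite set $\mathcal Y$ and are independent given $z_1,\dots,z_m$, with $\mathbf P(y_i=c\mid z_i)=p_c(z_i)$. This includes the random and adversarial bin flips of [17]. We write $(y,z)$ for a generic pair with $z\sim N(0,1)$ and discard labels of probability zero.

*Decoders of degree $D$.* A decoder has degree at most $D$ if it has the form
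$$F_A(y)=\sum_{T\subseteq\{1,\dots,m\},\ |T|\le D}F_{A,T}\big((y_i)_{i\in T}\big),$$
where the terms take values in $\mathbb R^n$ and depend measurably on $A$. The decoder may use knowledge of the channel. Its optimal risk is
$$R_D(n,m)=\inf_{F\text{ of degree}\le D}\ \sup_{x\in\mathbb S^{n-1}}\mathbf E\|F_A(y)-x\|_2^2 .$$

Degree one contains marginal regression, least squares and every dual frame, with any choice of representatives for the bins. Degree $D$ contains $D$ steps of any iteration that is affine in the current estimate and has coefficients of degree one. No projection is applied to the output.

## 3 Analysis

### 3.1 Preparations

Let $\pi_c=\mathbf P(y=c)$, $\mu_c=\mathbf E[z\mid y=c]$ and $s_c^2=\operatorname{Var}(z\mid y=c)$. The results involve three further quantities and one condition.

**(Q1)** For $D,k\ge1$, let $\mathcal V_{D,k}$ be the space of functions
$$\psi(y,z)=P_y(z)+q(z),$$
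where the $P_c$ are polynomials of degree at most $k(D-1)$ and $q$ is a polynomial of degree at most $kD$. Put
$$\ell(\psi)=\mathbf E[z\psi-\partial_z\psi],\qquad J_{D,k}=\max_{0\ne\psi\in\mathcal V_{D,k}}\frac{\ell(\psi)^2}{\mathbf E\psi^2}.$$
Note that $\ell(q)=0$ for every polynomial $q(z)$. In model (1) with $\sigma>0$, $J_{D,k}$ is the squared norm of the projection of the score $\partial_z\log p_y(z)$ on $\mathcal V_{D,k}$. Unlike the Fisher information, it is also finite for $\sigma=0$.

**(Q2)** For $\alpha\ge2$, define
$$e_0=1,\qquad \frac1{e_d}=\alpha\sum_{c\in\mathcal Y}\frac{\pi_c}{s_c^2+e_{d-1}},\quad d\ge1.\tag{2}$$

**(Q3)** With $r=2^{b-1}-1$, the number of bounded bins on the positive half-line, let
$$\Gamma(b,D)=\max\Big\{\prod_{j=1}^r(n_j+1):\ n_j\in\{0,1,2,\dots\},\ \sum_{j=1}^r n_j\le D-1\Big\}.$$
The empty product equals one.

**(C)** For each $j=1,\dots,k$, the function $\mathbf E[h_j(z)\mid y]$ is not identically zero. For $k=1$, this always holds in model (1).

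### 3.2 Main results

**Theorem 1.** *Fix a memoryless channel and integers $D,k\ge1$, and let $n\to\infty$.*

*(i) If $n\ll m\ll n^{k+1}$, then $\liminf\,(m/n)R_D(n,m)\ge1/J_{D,k}$.*

*(ii) Suppose that $n^k\ll m\ll n^{k+1}$, that $J_{D,k}>0$, and that $D=1$ or* **(C)** *holds. Then*
$$R_D(n,m)=(1+o(1))\,\frac{n}{m\,J_{D,k}}.$$

Thus, for a fixed quantizer and polynomially many measurements, no decoder of bounded degree improves on the order $\sqrt{n/m}$, even without noise. The constant does improve with $k$ and $D$. For noiseless signs and linear decoders, $1/J_{1,k}$ is the sum of the Taylor coefficients of $\arcsin$ beyond order $k$. It equals $\pi/2-1$ for $k=1,2$, which is the constant of least squares, and drops by $1/6$ at $k=3$.

The next result allows the thresholds to be tuned to $m/n$.

**Theorem 2.** *For all $b,D\ge1$ there is a constant $C=C(b,D)$ with the following property. Consider model (1) with any $b$-bit quantizer and any $\sigma\in[0,1]$. If $n\to\infty$ and $m/n\to\alpha\in[2,\infty)$, then*
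$$C^{-1}e_D\le\liminf R_D(n,m)\le\limsup R_D(n,m)\le C\,e_D .$$

Recursion (2) has a simple reading. An observation in a narrow bin $c$ is a nearly exact linear equation for $x$, and there are about $m\pi_c$ such equations. Each additional degree pays for one step of an iterative solver for them. The lower bound says that no other use of the degree gains more than a constant factor.

### 3.3 Implications for the optimal trade-off between $m$ and $b$

**Optimal exponents.** Optimizing (2) over the thresholds gives the following.

**Theorem 3.** *Let $\sigma=0$ and $m/n\to\alpha\in[2,\infty)$. With infima over the $b$-bit quantizers of model (1),*
$$\inf_Q\liminf_{n\to\infty}R_D(n,m)\ \asymp\ \inf_Q\limsup_{n\to\infty}R_D(n,m)\ \asymp\ \alpha^{-2+1/\Gamma(b,D)} .$$
*The implied constants depend only on $b$ and $D$.*

Since $B=mb$, the optimal $\ell_2$-error at a fixed bit depth is of order $(n/B)^{1-1/(2\Gamma)}$. Table 1 lists the first exponents.

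| | $D=1$ | $D=2$ | $D=3$ | $D=4$ | $D=5$ |
|---|---|---|---|---|---|
| $b=1$ | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |
| $b=2$ | 1/2 | 3/4 | 5/6 | 7/8 | 9/10 |
| $b=3$ | 1/2 | 3/4 | 7/8 | 15/16 | 23/24 |
| $b=4$ | 1/2 | 3/4 | 7/8 | 15/16 | 31/32 |

*Table 1: Exponent of $n/B$ in the optimal noiseless $\ell_2$-error.*

We have $\Gamma(1,D)=1$, $\Gamma(2,D)=D$, and $\Gamma(b,D)\le2^{D-1}$ with equality if and only if $2^{b-1}\ge D$. Hence the smallest bit depth with the optimal exponent is $1+\lceil\log_2D\rceil$. For large budgets, a second bit pays off by a polynomial factor as soon as $D\ge2$, and a third bit does so as soon as $D\ge3$.

**Optimal choice of the thresholds.** For $n\ll m\ll n^2$, the constants for linear and quadratic decoders have a closed form.

**Proposition 1.** *In model (1),*
$$J_{1,1}=\frac1{\mathbf E[s_y^2]}-1,\qquad J_{2,1}=\mathbf E\Big[\frac1{s_y^2}\Big]-1 .$$

Linear decoders call for a small arithmetic mean of the variances $s_c^2$. This is the Lloyd-Max criterion, so the optimality found in [17] extends to all linear maps in this range. The mean squared error is asymptotic to
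$$\frac nB\cdot b\,\Big(\frac{1+\sigma^2}{\lambda_b}-1\Big),$$
where $1-\lambda_b$ is the Lloyd-Max distortion of $N(0,1)$. From $\lambda_1=2/\pi$, $\lambda_2\approx0.8825$ and $\lambda_b<1$, the choice $b=1$ is optimal exactly when $\sigma^2\ge(2/\lambda_2-\pi/2)^{-1}-1\approx0.44$.

Quadratic decoders call for a small harmonic mean, which favours narrow bins. For $\sigma=0$ and $b=2$ with threshold $t\to0$, we get $J_{2,1}\sim24\phi(0)/t$. Lloyd-Max quantization then loses an unbounded factor.

## 4 Conclusion

For polynomial decoders in the noiseless proportional regime, the gap between $m^{-1/2}$ and $m^{-1}$ is bridged by a sequence of exponents that depend jointly on degree and bit depth. Neither resource improves the exponent alone. We have not treated sparse signals, degrees growing with $n$, or the exact constants at the transitions $m\asymp n^k$.

# Appendix: Proofs and Derivations

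## A Four lemmas on polynomial decoders

In this section $n\le m\le n^{k+1}$, and $x$ is uniform on the sphere. Constants may depend on the channel, but exponents of $n$ do not.

We write $\mathbf E_A$ for the expectation over $(x,y)$ given $A$, and $\|\cdot\|$ for the corresponding $L^2$-norm. For a decoder $F$, put $\delta=\|F-x\|$. It suffices to bound $\mathbf E\delta^2$ from below.

*Expansion of the decoder.* Denote a label of largest probability by $0$. An *assignment* $S$ is a set of at most $D$ indices $i$, each carrying a label $S(i)\ne0$. With $\chi_S=\prod_{i\in S}I(y_i=S(i))$, we can write $F=\sum_Sw_S\chi_S$ for some $w_S\in\mathbb R^n$. Put $F_S=\sum_{S'\supseteq S}w_{S'}\chi_{S'\setminus S}$. For each $i$,
$$F=F^{(i)}+\sum_{c\ne0}I(y_i=c)F_{(i,c)},\tag{3}$$
where $F^{(i)}$ and $F_{(i,c)}$ do not involve $y_i$ and have degrees at most $D$ and $D-1$.

*Spherical harmonics.* Let $\Pi_jf$ be the projection of $\mathbf E_A[f\mid x]$ on the harmonics of degree $j$, and let $\Pi_{\le K}=\sum_{j\le K}\Pi_j$. The dimension $N_j$ of these harmonics is nondecreasing in $j$, and $N_j\asymp n^j$ for fixed $j$. We use three standard facts.

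- The squares of an orthonormal basis of the harmonics of degree $j$ sum to $N_j$.
- If the law of a random function $\Psi$ on the sphere is rotation invariant, then $\mathbf E\langle f,\Psi\rangle^2=\sum_j\|\Pi_jf\|^2\,\mathbf E\|\Pi_j\Psi\|^2/N_j$.
- Polynomials of degree at most $K$ satisfy $\|h\|_{L^4}\le C_K\|h\|$ uniformly in $n$ [2].

*Conditioning.* Put $\rho_{il}=\langle a_i,a_l\rangle/n$. We condition on the row norms and assume $|\rho_{ii}-1|\le n^{-1/3}$ for all $i$, which holds with probability $1-o(1)$. The directions $u_i=a_i/\|a_i\|_2$ remain independent and uniform. With probability $1-o(1)$, also $|\rho_{il}|\le n^{-1/3}$ for all $i\ne l$. Given such an $A$, the law of any bounded number of the $z_i$ converges to a standard Gaussian law in total variation, uniformly in the indices and with bounded moments. The events used below have probability $1-o(1)$ and do not depend on $F$.

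A *local function* is a function of one pair $(y_i,z_i)$ that is bounded by a fixed polynomial in $|z_i|$. It may depend on the row norms, but not on the directions.

**Lemma A.1.** *Let $\varphi$ be a local function of observation $i$ with $\mathbf E_A[\varphi z_i^j]=0$ for $0\le j\le L$. Let $\Psi$ be a product of boundedly many local functions of other observations. Then, for $K\le L$,*
$$\mathbf E\|\Pi_{\le K}(\varphi\Psi)\|^2\le Cn^{2K-L-1}.$$

*Proof.* Let $\bar\varphi$ and $\bar\Psi$ be the conditional expectations given $x$, and let $h$ run through an orthonormal basis of the polynomials of degree at most $K$. By conditional independence,
$$\|\Pi_{\le K}(\varphi\Psi)\|^2=\sum_h\langle\bar\varphi h,\bar\Psi\rangle^2.$$
The conditional expectation of a polynomial in $x$ given $z_i$ is a polynomial in $z_i$ of no larger degree. Hence $\bar\varphi h$ has no harmonics of degree at most $L-K$. Given $u_i$, the law of $\bar\Psi$ is rotation invariant. The expectation of the sum is therefore at most
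$$\frac{C\sum_h\|\bar\varphi h\|^2}{N_{L-K+1}}\le\frac{Cn^K}{N_{L-K+1}}.\qquad\blacksquare$$

We apply the lemma to $O(m^{2D+1})$ pairs $(\varphi,\Psi)$. By Markov's inequality, with probability $1-o(1)$ all of them satisfy
$$\|\Pi_{\le K}(\varphi\Psi)\|\le n^{c_0+K-L/2},\qquad c_0=(k+1)(D+1).\tag{4}$$

*Test functions.* Let $f=(f_c)_{c\ne0}$ be a fixed family of polynomials. Let $g_i[f]$ be the unique element of the span of $\{I(y_i=c)z_i^j:c\in\mathcal Y,\ j\le L\}$ such that
$$\mathbf E_A\big[g_i[f]P(z_i)\big]=0,\qquad \mathbf E_A\big[g_i[f]I(y_i=c)P(z_i)\big]=\mathbf E_A[f_c(z_i)P(z_i)]\tag{5}$$
for all $c\ne0$ and all $P$ of degree at most $L$. The Gram matrix of the spanning functions converges to an invertible limit. So $g_i[f]$ is local, and its norm converges uniformly in $i$ to the norm $\|f\|_*$ of its Gaussian counterpart.

For a tuple $T=(i_1,\dots,i_d)$ of distinct indices, put $G_T=\prod_sg_{i_s}[f^s]$. Replacing one factor at a time and using (4) and (5), we obtain, up to an error $Dn^{c_0+K-L/2}$,
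$$\Pi_{\le K}(G_T\chi_S)\approx\begin{cases}\Pi_{\le K}\big(\chi_{S\setminus T}\prod_sf^s_{S(i_s)}(z_{i_s})\big)&\text{if all indices of $T$ occur in $S$},\\ 0&\text{otherwise.}\end{cases}\tag{6}$$

**Lemma A.2.** *There is $c_1=c_1(D,k)$ such that $\sum_S\|w_S\|_2\le n^{c_1}\|F\|$ for all $F$ of degree at most $D$.*

*Proof.* For an assignment $S'$ on the indices $i_1,\dots,i_d$, take $f^s_c=I(c=S'(i_s))$ and call the resulting test function $G_{S'}$, with $G_\emptyset=1$. There are $M=O(m^D)$ assignments. By (6), the matrix $(\mathbf E_A[G_{S'}\chi_S])_{S',S}$ is entrywise within $Dn^{c_0-L/2}$ of
$$\big(I(S'\subseteq S)\,\mathbf E_A\chi_{S\setminus S'}\big)_{S',S}.$$
This is the identity plus a matrix with entries in $[0,1]$ whose $(D+1)$-st power vanishes. Its inverse has norm $O(M^D)$. For large $L$, the same holds for the first matrix. Since $\|\mathbf E_A[G_{S'}F]\|_2\le C\|F\|$, the claim follows. $\blacksquare$

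By this lemma, (4) and (6) extend linearly from the $\chi_S$ to $F$, $F^{(i)}$ and $F_S$. We call the resulting errors *negligible*. Below they are summed over polynomially many indices and multiplied by powers of $n$, with exponents depending only on $D$ and $k$. Their total is at most $n^{c_2+2K-L/2}(1+\delta)$ for some $c_2=c_2(D,k)$.

We can therefore fix $L_0=L_0(D,k)>kD$ such that all negligible terms contribute $o(1+\delta)$ whenever $L\ge L_0+4K$. Unless stated otherwise, $L=L_0+4$.

For $T=(i_1,\dots,i_d)$ with $d\ge1$, define the vector
$$B_T(f^1,\dots,f^d)=\sum_{c_1,\dots,c_d\ne0}\mathbf E_A\Big[F_{\{(i_1,c_1),\dots,(i_d,c_d)\}}\prod_sf^s_{c_s}(z_{i_s})\Big].$$
It vanishes for $d>D$.

**Lemma A.3.** *Up to negligible terms:*

*(i) $\big(\sum_T\|B_T(f^1,\dots,f^d)\|_2^2\big)^{1/2}\le\big(\sqrt{d!}\,\prod_s\|f^s\|_*+o(1)\big)\delta$.*

*(ii) For every fixed $K$ and $c\ne0$, $\big(\sum_i\|\Pi_{\le K}F_{(i,c)}\|^2\big)^{1/2}\le C\delta$.*

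*Proof.* (i) By (6) and (4), $B_T$ equals $\mathbf E_A[G_T(F-x)]$ up to a negligible error. If two tuples have different underlying sets, the inner product of their test functions is negligible by (4). Each set has $d!$ orderings, and $\|G_T\|\to\prod_s\|f^s\|_*$ uniformly. The Gram matrix of the $G_T$ thus has norm at most $d!\prod_s\|f^s\|_*^2+o(1)$, which gives (i).

(ii) Take $L=L_0+4K$ and $g_i=g_i[f]$ with $f_{c'}=I(c'=c)$. By (5) and (6), $\Pi_{\le K}F_{(i,c)}$ equals $\Pi_{\le K}(g_i(F-x))$ up to a negligible error. By duality, it suffices to show that
$$\Big\|\sum_ig_iH_i\Big\|^2\le C\sum_i\|H_i\|^2$$
for polynomials $H_i(x)$ of degree at most $K$. The $L^4$-bound controls the diagonal terms. For $i\ne l$,
$$|\mathbf E_A[g_ig_lH_iH_l]|\le C\,\|\Pi_{\le2K}(g_ig_l)\|\,\|H_i\|\,\|H_l\|,$$
and the first norm on the right is $o(1/m)$ by (4). $\blacksquare$

Let $p_{i,c}$ be the projection of $p_c(z_i)$ on the polynomials in $z_i$ of degree at most $L+1$. Its coefficients converge, uniformly in $i$, to those of the Gaussian projection $\bar p_c$. Gaussian integration by parts gives
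$$\mathbf E[\bar p_c'P]=\mathbf E[I(y=c)(zP-P')]\qquad\text{for }\deg P\le L.\tag{7}$$

**Lemma A.4.** *Let $S$ be an assignment and $W$ a fixed polynomial in $(z_l)_{l\in S}$. Put $a_l^\perp=a_l-z_lx$. Up to a negligible error,*
$$(n-1)\mathbf E_A[W\,x\otimes F_S]=\sum_{l\in S}\mathbf E_A[\partial_lW\,a_l^\perp\otimes F_S]+\sum_{l\notin S,\ c\ne0}\mathbf E_A\big[W\,p_{l,c}'(z_l)\,a_l^\perp\otimes F_{S\cup(l,c)}\big].$$

*Proof.* The spherical gradient of a smooth function satisfies $\mathbf E_A[\nabla H]=(n-1)\mathbf E_A[xH]$, and $\nabla z_l=a_l^\perp$. For each term $\chi_{S'}$ of $F_S$, apply this identity to $H=W\prod_{l\in S'}p_{l,S'(l)}(z_l)$. Then replace each undifferentiated factor $p_{l,c}(z_l)$ by $I(y_l=c)$. Each replacement is controlled by (4) with $K=1$. Summing over $S'$ proves the lemma. $\blacksquare$

Take $S=\emptyset$ and $W=1$, and form the trace. By Lemma A.3(ii), the terms containing $z_lx$ sum to $O(\sqrt m\,\delta)$. Since $\mathbf E_A\langle x,F\rangle\ge1-\delta$, we get the starting point of both lower bounds:
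$$(n-1)(1-\delta)\le\sum_{i,\ c\ne0}\mathbf E_A\big[p_{i,c}'(z_i)\langle a_i,F_{(i,c)}\rangle\big]+C\sqrt m\,\delta+o(1+\delta).\tag{8}$$

## B Proof of Theorem 1

### B.1 Lower bound

Put $\epsilon=m/n^{k+1}$, so that $\epsilon\to0$.

*Step 1. A projected score.* Each element of $\mathcal V_{D,k}$ has a unique representation $q+\sum_{c\ne0}I(y=c)P_c$. Let $\psi_i\in\mathcal V_{D,k}$, evaluated at $(y_i,z_i)$, represent the functional
$$q+\sum_{c\neq0}I(y_i=c)P_c\ \longmapsto\ \sum_{c\neq 0}\mathbf E_A[p_{i,c}'P_c].$$
By (7), this functional converges to $\ell$. Hence $\|\psi_i\|^2\to J_{D,k}$ uniformly in $i$.

Since $\mathbf E_A[\psi_iz_i]=0$, the vectors $a_i\psi_i$ are independent and centered given $x$. So $Z=\|\sum_ia_i\psi_i\|$ satisfies
$$\mathbf EZ^2=nm\,(J_{D,k}+o(1)).\tag{9}$$

Put $\eta_{i,0}=\mathbf E_A[\psi_i\mid z_i]$ and, for $c\ne0$, put $\eta_{i,c}=\mathbf E_A[\psi_iI(y_i=c)\mid z_i]-p_{i,c}'$. The first function is orthogonal to polynomials of degree at most $kD$. The others are orthogonal to those of degree at most $k(D-1)$. By (3), the sum in (8) equals
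$$\mathbf E_A\Big\langle\sum_ia_i\psi_i,\,F-x\Big\rangle-\sum_{c\in\mathcal Y}\Delta_c,\tag{10}$$
where
$$\Delta_0=\sum_i\mathbf E_A[\eta_{i,0}\langle a_i,F^{(i)}\rangle],\qquad \Delta_c=\sum_i\mathbf E_A[\eta_{i,c}\langle a_i,F_{(i,c)}\rangle]\quad(c\neq0).$$

We show that each $\Delta_c$ is $o(\sqrt{nm})\,\delta$ up to negligible terms. By (4), the components of $\eta_{i,c}$ of degree above $L$ may be dropped. It remains to treat one degree $j\le L$ at a time. The component of degree $j$ is $\beta_iY_i$, where $Y_i$ is the zonal harmonic of degree $j$ with pole $u_i$ and unit norm. The numbers $\beta_i$ are bounded and do not depend on the directions.

*Step 2. Counting dimensions.* Let $E_l$ be the space of all $\Pi_j(z_l^{k+1}H)$ with $H$ a homogeneous polynomial of degree $j-k-1$. For $j\le k$, put $E_l=\{0\}$. Then $\dim E_l\le CN_j/n^{k+1}$.

Suppose $f$ is a function of $d$ of the variables $z_l$, and $j>kd$. The harmonic $\Pi_jf$ is invariant under the orthogonal maps that fix the corresponding rows. On the sphere, it is therefore a polynomial of degree at most $j$ in those $d$ variables. Each of its monomials of degree $j$ is divisible by some $z_l^{k+1}$, and $\Pi_j$ annihilates the monomials of lower degree. So $\Pi_jf$ lies in the sum of the corresponding spaces $E_l$.

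Let $\mathsf P_i$ be the projection on $\sum_{l\ne i}E_l$. We have shown that $\mathsf P_i$ fixes the coordinates of $\Pi_jF^{(i)}$ for $j>kD$, and those of $\Pi_jF_{(i,c)}$ for $j>k(D-1)$. We may thus replace $Y_i$ by $\mathsf P_iY_i$ in all $\Delta_c$. Since $\mathsf P_i$ is independent of $u_i$,
$$\mathbf E\|\mathsf P_iY_i\|^2=\mathbf E[\operatorname{rank}\mathsf P_i]/N_j\le C\epsilon.\tag{11}$$
For $c\ne0$, Cauchy–Schwarz, (11) and Lemma A.3(ii) bound the contribution to $\Delta_c$ by $O_{\mathbf P}(\sqrt{nm\epsilon})\,\delta$.

*Step 3. The term $\Delta_0$.* Here $j\ge2$, so (3) gives
$$\Pi_jF^{(i)}=\Pi_j(F-x)-\sum_{c\ne0}\Pi_j\big(I(y_i=c)F_{(i,c)}\big).$$
In the last terms, (4) lets us replace $I(y_i=c)$ by its projection on the polynomials in $z_i$ of degree at most $L'=L_0+4L$. By the $L^4$-bound, their norms are then at most $C\|\Pi_{\le L+L'}F_{(i,c)}\|$. They are handled as in Step 2.

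The first term contributes at most $\delta\,\|\sum_i\beta_ia_i\otimes\mathsf P_iY_i\|$. In the second moment of this norm, the diagonal terms sum to $O(nm\epsilon)$ by (11).

For an off-diagonal term, say with indices $1$ and $2$, let $\mathsf P$ be the projection on $\sum_{l>2}E_l$. Then
$$\langle\mathsf P_1Y_1,\mathsf P_2Y_2\rangle=\langle Y_1,\mathsf PY_2\rangle+\langle(\mathsf P_1-\mathsf P)Y_1,(\mathsf P_2-\mathsf P)Y_2\rangle.$$
After multiplication by $\langle a_1,a_2\rangle$, the first summand has mean zero, because $\mathbf E[u_1\otimes Y_1]=0$ for $j\ne1$. The projection $\mathsf P_1-\mathsf P$ has rank at most $\dim E_2$ and is independent of $u_1$. The same holds with the indices exchanged. So the second summand has expected absolute value $O(n^{-k-1})$.

The off-diagonal terms therefore sum to $O(nm^2/n^{k+1})=O(nm\epsilon)$. This proves the claim about $\Delta_0$.

*Step 4. Conclusion.* Combine (8) and (10), and use $n\ll\sqrt{nm}$. With probability $1-o(1)$, every decoder satisfies
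$$(1-o(1))\,n\le\delta\,\big(Z+o(\sqrt{nm})\big).$$
Taking expectations, Cauchy–Schwarz and (9) give $\mathbf E\delta^2\ge(1-o(1))\,n/\big(m(J_{D,k}+o(1))\big)$. This proves (i).

### B.2 Upper bound

Fix $x$. Call $\varphi(y,z)$ *realizable* if some decoder $W$ of degree at most $D$ satisfies, uniformly in $x$,
$$\mathbf E\Big\|W-\ell(\varphi)x-\frac1m\sum_ia_i^\perp\varphi(y_i,z_i)\Big\|_2^2=o(n/m).$$
Realizable functions form a linear space. The vector $a_i^\perp$ is independent of $(y_i,z_i)$, so the risk of $W/\ell(\varphi)$ is $(1+o(1))(n/m)\,\mathbf E\varphi^2/\ell(\varphi)^2$. It suffices to realize a maximizer in **(Q1)**.

*Step 1. A U-statistic.* Let $\mathsf K_j(a,a')=\sum_{|\nu|=j}h_\nu(a)h_\nu(a')$, where the $h_\nu$ are the multivariate Hermite polynomials. If $\mathbf E[h_j(z)\mid y]\not\equiv0$, choose $\tau_j(y)$ with $\mathbf E[\tau_j(y)h_j(z)]=1$. Then
$$\mathbf E[\tau_j(y_l)\mathsf K_j(a,a_l)]=h_j(\langle a,x\rangle).$$

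Take a function $\tau(y)$ and such degrees $1\le j_1,\dots,j_d\le k$. Let $W$ be the average, over distinct indices $i_0,\dots,i_d$, of
$$a_{i_0}\tau(y_{i_0})\prod_{s=1}^d\tau_{j_s}(y_{i_s})\mathsf K_{j_s}(a_{i_0},a_{i_s}).$$
This decoder has degree at most $d+1$, and at most $d$ if $\tau\equiv1$. Its mean is $x\,\mathbf E[z\varphi]$, where $\varphi=\tau(y)\prod_sh_{j_s}(z)$.

*Step 2. Hoeffding decomposition* [9]. Conditioning the kernel on observation $i_0$ gives $a^\perp\varphi$ plus a multiple of $x$. Conditioning on observation $i_s$ gives $a^\perp\beta_s\tau_{j_s}(y)h_{j_s-1}(z)$ plus a multiple of $x$, where
$$\beta_s=\mathbf E\Big[\tau(y)h_{j_s-1}(z)\prod_{s'\ne s}h_{j_{s'}}(z)\Big].$$
The multiples of $x$ contribute $O(1/m)$ to the variance.

Next, condition the kernel on $t\ge2$ of its arguments. The result has second moment $O(n\cdot n^{k(t-1)})$:

- If $i_0$ is among the arguments, this follows from Hölder's inequality. Indeed, $\mathbf E[\mathsf K_j(a,a')^2\mid a]=\mathsf K_j(a,a)$ has $L^p$-norm $O(n^j)$ for every fixed $p$.
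- Otherwise, the second moment is at most $C\sum_{\nu_1,\dots,\nu_t}\|\mathbf E[a\,f(z)\prod_sh_{\nu_s}(a)]\|_2^2$ for a polynomially bounded $f$. Bessel's inequality bounds the sum over $\nu_1$ by $Cn$. There are $O(n^{k(t-1)})$ choices of the other indices.

Each term of order $t\ge2$ thus has variance $O\big((n/m)(n^k/m)^{t-1}\big)=o(n/m)$. Moreover, $\ell(\tau_jh_{j-1})=\sqrt j$ and $\mathbf E\partial_z\varphi=\sum_s\sqrt{j_s}\beta_s$. It follows that $W$ realizes
$$\varphi+\sum_s\beta_s\tau_{j_s}(y)h_{j_s-1}(z).\tag{12}$$

*Step 3. Induction.* Let $D\ge2$ and assume **(C)**. The additional terms in (12) have smaller degree in $z$ than $\varphi$. By induction on that degree, using $d\le D-1$, every $\tau(y)P(z)$ with $\deg P\le k(D-1)$ is realizable. Taking $\tau\equiv1$ and $d\le D$ then gives all $q(z)$ with $\deg q\le kD$, because the additional terms have degree below $k$.

For $D=1$, a maximizer has the form $\tau(y)-\sum_{j\le k}\mathbf E[\tau h_j]h_j(z)$. Functions of $y$ are realizable with $d=0$. If $j\ge1$ and $\mathbf E[\tau h_j]\ne0$, then $\tau_j$ exists, and (12) with $\varphi=h_j$ has an additional term only for $j=1$. That term is a function of $y$. This proves (ii). $\blacksquare$

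## C Proof of Theorem 2

In this section, $C$ depends only on $b$ and $D$. Terms $o(\cdot)$ and $O(\cdot)$ may also depend on $Q$, $\sigma$ and $\alpha$.

In model (1), each $p_c$ is log-concave. So the law of $z$ given $y=c$ is log-concave, and $s_c^2\le1$ by the Brascamp–Lieb inequality. By (2), the sequence $e_d$ is nonincreasing, and $1/\alpha\le e_1\le2/\alpha$.

### C.1 Lower bound

We use Appendix A with $k=1$, so $L$ depends only on $D$.

*Step 1. Sums over paths.* For $T=(i_1,\dots,i_d)$, put $\gamma_T=\rho_{i_1i_2}\cdots\rho_{i_{d-1}i_d}$, and define
$$\Sigma_d(f^1,\dots,f^d)=\sum_T\gamma_T\,\langle a_{i_1},B_T(f^1,\dots,f^d)\rangle .$$
With probability $1-o(1)$, the spectral norm of $A$ is at most $(1+o(1))(\sqrt m+\sqrt n)$. Then $\sum_l\rho_{il}^2\le4\alpha$ for all $i$, and hence $\sum_T\gamma_T^2\|a_{i_1}\|_2^2\le Cn^2\alpha^d$.

In what follows, we omit errors of size $o(n)\delta+o(1)$. Lemma A.3(i) gives
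$$|\Sigma_d(f^1,\dots,f^d)|\le Cn\,\alpha^{d/2}\,\delta\prod_s\|f^s\|_* .\tag{13}$$
The same estimate allows us to replace $p_{i,c}'$ by $\bar p_c'$ in (8). Writing $\bar p'=(\bar p_c')_{c\ne0}$, we get
$$(n-1)(1-\delta)\le\Sigma_1(\bar p').\tag{14}$$

*Step 2. Moving a derivative along the path.* For any fixed family $t=(t_c)$ of polynomials, we claim that
$$\Sigma_d(f^1,\dots,f^{d-1},t')=\Sigma_d(f^1,\dots,f^{d-1},zt)-\Sigma_{d+1}(f^1,\dots,f^{d-1},t,\bar p').\tag{15}$$

Write $i=i_d$ and apply Lemma A.4 with $W=t_{c_d}(z_i)\prod_{s<d}f^s_{c_s}(z_{i_s})$. Contract the first tensor factor with $a_i/n$, noting that
$$\langle a_l^\perp,a_i\rangle/n=\rho_{il}-z_iz_l/n .$$
Contract the second factor with $\gamma_Ta_{i_1}$, and sum over labels and tuples.

The left side of Lemma A.4 produces the term with $zt$. The index $l=i$ produces the term with $t'$. The indices $l\notin T$ produce $\Sigma_{d+1}$.

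The remainders involve vectors $B_T$ or $B_{(T,l)}$ of fixed polynomials. Those with $B_T$ carry an extra factor $o(1)$, since $\rho_{ii}=1+o(1)$ and $\rho_{il}=o(1)$ for $l\ne i$. Those with $B_{(T,l)}$ carry a factor $o(1)\rho_{il}$ or $O(1/n)$, and the squares of these factors sum to $o(1)$ over $l$. By Cauchy–Schwarz and Lemma A.3(i), all remainders are $o(n)\delta+o(1)$. This proves (15).

*Step 3. Narrow and wide bins.* For $1\le d\le D$, call a bin $c\ne0$ *narrow at level $d$* if $s_c^2\le e_{D-d}$. Define
$$(t^d_c,v^d_c)=\begin{cases}(\bar p_c,\ z\bar p_c)&\text{if $c$ is narrow at level $d$},\\ (0,\ \bar p_c')&\text{otherwise.}\end{cases}$$
Applying (15) to the narrow part of $\bar p'$ gives
$$\Sigma_d(t^1,\dots,t^{d-1},\bar p')=\Sigma_d(t^1,\dots,t^{d-1},v^d)-\Sigma_{d+1}(t^1,\dots,t^d,\bar p').$$
Since $\Sigma_{D+1}=0$, we conclude that
$$|\Sigma_1(\bar p')|\le\sum_{d=1}^D|\Sigma_d(t^1,\dots,t^{d-1},v^d)|.\tag{16}$$

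*Step 4. Norms of the test functions.* For $\deg P\le L$, put $|P|_c^2=\mathbf E[I(y=c)P(z)^2]$. Let $\kappa_c(f)$ be the supremum of $\mathbf E[f_cP]/|P|_c$ over such $P$.

By (5), the restriction of the Gaussian test function to a label $c\ne0$ has norm $\kappa_c(f)$. Its restriction to label $0$ represents $P\mapsto-\sum_{c\ne0}\mathbf E[f_cP]$. We have $\pi_0\ge2^{-b}$, and polynomials of degree at most $L$ and unit Gaussian norm are uniformly unlikely to be near zero. Hence $\mathbf EP^2\le C|P|_0^2$, and so
$$\|f\|_*^2\le C\sum_{c\ne0}\kappa_c(f)^2 .$$

A log-concave density with mean zero and variance one is bounded below on a fixed interval and has uniformly bounded moments. Equivalence of norms on the polynomials of degree at most $L$ therefore gives $|P'|_c\le C|P|_c/s_c$. With $\omega_c=\mathbf E[z^2I(y=c)]$, Cauchy–Schwarz and (7) yield
$$\kappa_c(\bar p)^2\le\pi_c,\qquad\kappa_c(z\bar p)^2\le\omega_c,\qquad\kappa_c(\bar p')^2\le C(\omega_c+\pi_c/s_c^2).$$
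Using $\sum_c\omega_c=1$, recursion (2), and $\alpha e_j\le2$ for $j\geq1$, we obtain
$$\|t^d\|_*^2\le C\sum_{c\text{ narrow}}\pi_c\le\frac{C\,e_{D-d}}{\alpha\,e_{D-d+1}},\qquad\|v^d\|_*^2\le C+C\sum_{c\text{ not narrow}}\frac{\pi_c}{s_c^2}\le\frac C{\alpha\,e_{D-d+1}}.$$

*Step 5. Conclusion.* These bounds telescope. For every $d\le D$,
$$\alpha^d\,\|v^d\|_*^2\prod_{s<d}\|t^s\|_*^2\le C/e_D .$$
By (13), (14) and (16), with probability $1-o(1)$ every decoder satisfies
$$1-\delta\le(Ce_D^{-1/2}+o(1))\delta+o(1).$$
As $e_D\le1$, this gives $\liminf\mathbf E\delta^2\ge e_D/C$.

### C.2 Upper bound

Split the observations into $D$ groups of size $m_0=\lfloor m/D\rfloor$. Put $\lambda=\sqrt{2/(\pi(1+\sigma^2))}\ge\pi^{-1/2}$, and let $\operatorname{sign}(y)$ be the sign of the bin. Start from
$$x_1=\frac1{m_0\lambda}\sum_{i\in\text{group }1}a_i\operatorname{sign}(y_i).$$
For $d\ge2$, let $c$ maximize $\pi_c/(s_c^2+e_{d-1})$, and put
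$$x_d=(1+s_c^2)\,x_{d-1}-\frac1{m_0\pi_c}\sum_{i\in\text{group }d}I(y_i=c)\,a_i\big(\langle a_i,x_{d-1}\rangle-\mu_c\big).$$
Then $x_d$ has degree at most $d$.

Write $x_d-x=\theta_dx+\xi_d$ with $\xi_d\perp x$. We show by induction that
$$\mathbf E\theta_d^2=O(1/n),\qquad\limsup\mathbf E\|\xi_d\|_2^2\le Ce_d.$$
For $d=1$, this holds because $x_1$ is an unbiased average and $e_1\ge1/\alpha$.

For $d\ge2$, condition on $x_{d-1}$. We have
$$\mathbf E\big[a(\langle a,x_{d-1}\rangle-\mu_c)\mid y=c\big]=s_c^2x+\xi_{d-1}+\theta_{d-1}(s_c^2+\mu_c^2)\,x .$$
So $\theta_d$ has conditional mean $O(|\theta_{d-1}|)$, and its conditional variance is $O\big((1+\|x_{d-1}\|_2^2)/n\big)$. Further, $\xi_d$ has conditional mean $s_c^2\xi_{d-1}$. Computing its variance gives
$$\mathbf E\|\xi_d\|_2^2\le s_c^4\,\mathbf E\|\xi_{d-1}\|_2^2+\frac D{\alpha\pi_c}\big(s_c^2+\mathbf E\|\xi_{d-1}\|_2^2\big)+o(1).$$
Since $e_{d-1}\le2/\alpha$, the right side is at most $C(s_c^2+e_{d-1})/(\alpha\pi_c)+o(1)$. By the choice of $c$, this is at most $C2^be_d+o(1)$. All bounds are uniform in $x$. $\blacksquare$

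## D Proof of Theorem 3

Put $U_d=\alpha^2e_d$, so that $\alpha\le U_1\le2\alpha$. By Theorem 2, we must show that $\inf_QU_D\asymp\alpha^{1/\Gamma}$. Constants depend only on $b$ and $D$.

*Upper bound.* Let $n_1,\dots,n_r$ attain the maximum in **(Q3)**. Put $\zeta_0=\alpha$ and $\zeta_j=\zeta_{j-1}^{1/(n_j+1)}$. Choose the bounded bins on the positive half-line to have widths $\zeta_j/\alpha$, for $j=1,\dots,r$.

These bins lie in $[0,r]$, so their probabilities and standard deviations are comparable to their widths. By (2),
$$U_d\le C(\zeta_j+U_{d-1}/\zeta_j)\qquad\text{for all }j\geq 1 .$$
Since $\zeta_j\ge1$, a bound $C\zeta_{j-1}=C\zeta_j^{n_j+1}$ becomes a bound $C\zeta_j$ after $n_j$ steps. Hence $U_D\le C\zeta_r=C\alpha^{1/\Gamma}$.

*Lower bound.* A density bounded by $M$ has variance at least $1/(12M^2)$. This gives $\pi_c\le Cs_c$ for every bin. For the unbounded bin $[t,\infty)$, it gives $\pi_c/s_c^2\le12\phi(t)^2/\pi_c\le C$.

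Put $\zeta_c=\alpha s_c$ for the $r$ bounded bins on the positive half-line. By (2) and symmetry, there is $C_1\ge1$ with
$$C_1U_d\ge\min\Big\{\alpha,\ \min_c\max\{\zeta_c,\ U_{d-1}/\zeta_c\}\Big\}.$$
Let $d_0$ be the largest index in $\{1,\dots,D\}$ with $C_1U_{d_0}\ge\alpha$. For each $d>d_0$, choose a bin $c_d$ with $C_1U_d\ge\max\{\zeta_{c_d},U_{d-1}/\zeta_{c_d}\}$. With $X=\max\{1,C_1^DU_D\}$, backward induction gives
$$\zeta_{c_d}\le X\prod_{d'>d}\zeta_{c_{d'}}\quad(d>d_0),\qquad\alpha\le X\prod_{d'>d_0}\zeta_{c_{d'}}.\tag{17}$$

Number the distinct bins in the list $c_D,c_{D-1},\dots,c_{d_0+1}$ by their first appearance. Let $n_j$ be the multiplicity of the $j$-th bin, and put
$$X_0=X,\qquad X_j=X_{j-1}\max\{1,\zeta_j\}^{n_j}.$$
At the first appearance of bin $j$, (17) gives $\zeta_j\le X_{j-1}$. Hence $X_j\le X_{j-1}^{n_j+1}$.

There are at most $r$ distinct bins, and $\sum_jn_j\le D-1$. The second part of (17) therefore gives $\alpha\le X^\Gamma$. Since $\alpha>1$, we have $X=C_1^DU_D$, and so $U_D\ge C_1^{-D}\alpha^{1/\Gamma}$. $\blacksquare$

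## E Proof of Proposition 1

If $\psi^*\in\mathcal V_{D,k}$ satisfies $\mathbf E[\psi^*\psi]=\ell(\psi)$ on $\mathcal V_{D,k}$, then $J_{D,k}=\ell(\psi^*)$. For $k=1$, take
$$\psi^*=z-\frac{z-\mu_y}{\mathbf E s_y^2}\quad(D=1),\qquad\psi^*=z-\frac{z-\mu_y}{s_y^2}\quad(D=2).$$
For $D=1$, the identity is checked directly on $\tau(y)$ and $z$. For $D=2$, it is checked on $\tau(y)$ and $\tau(y)z$, and it holds on $z^2$ by symmetry. In both cases $\mathbf E[z\psi^*]=0$. So $\ell(\psi^*)=-\mathbf E\partial_z\psi^*$, which gives the two formulas. $\blacksquare$

## References

[1] J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. arXiv:1708.03395.

[2] W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *Proc. Natl. Acad. Sci. USA*, 1992.

[3] P. Boufounos, L. Jacques, F. Krahmer, R. Saab. Quantization and compressive sensing. arXiv:1405.1194.

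[4] D. Brillinger. A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*, 1982.

[5] J. Chen, M. Yuan. Optimal quantized compressed sensing via projected gradient descent. arXiv:2407.04951.

[6] L. Defilippis, B. Loureiro, T. Misiakiewicz. Dimension-free deterministic equivalents and scaling laws for random feature regression. *NeurIPS*, 2024.

[7] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.

[8] V. Goyal, M. Vetterli, N. Thao. Quantized overcomplete expansions in $\mathbb R^N$: analysis, synthesis, and algorithms. *IEEE Trans. Inform. Theory*, 1998.

[9] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.

[10] U. Kamilov, V. Goyal, S. Rangan. Message-passing estimation from quantized samples. arXiv:1105.6368.

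[11] J. Laska, R. Baraniuk. Regime change: bit-depth versus measurement-rate in compressive sensing. *IEEE Trans. Signal Process.*, 2012.

[12] K. Melnykova, Ö. Yılmaz. Memoryless scalar quantization for random frames. arXiv:1804.02839.

[13] A. Montanari, A. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. *Probab. Theory Related Fields*, 2025.

[14] Y. Plan, R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach. *IEEE Trans. Inform. Theory*, 2013.

[15] J. Robins, L. Li, E. Tchetgen, A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.

[16] T. Schramm, A. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.

[17] M. Slawski, P. Li. Linear signal recovery from $b$-bit-quantized linear measurements: precise analysis of the trade-off between bit depth and number of measurements. arXiv:1607.02649.

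[18] C. Small, D. McLeish. *Hilbert Space Methods in Probability and Statistical Inference*. Wiley, 1994.

[19] C. Thrampoulidis, E. Abbasi, B. Hassibi. LASSO with non-linear measurements is equivalent to one with linear measurements. *NeurIPS*, 2015.
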